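\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\P{\mathcal P}
\def\Q{\mathcal Q}
\def\G{\mathcal G}
\def\S{\mathcal S}
\def\A{\mathcal A}
\def\E{\mathbb E}
\def\eps{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{Worst-case growth of the Mori-Zwanzig memory of deep networks\\ under weight-independent projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Venturi and Li showed that suitable noise makes the Mori-Zwanzig (MZ) memory of a deep network decay for all values of the weights. We prove lower bounds that limit results of this kind. We consider $\tanh$ networks of width $N$, with unrestricted weights and i.i.d.\ additive noise in $[-b,b]^N$, and a projection of rank $M$ that preserves constants and is chosen before the weights. If the projection preserves the linear output, $b$ is fixed and $M=e^{o(N)}$, then for some weights the memory grows by a factor at least $1+1/(1+b)-o(1)$ per layer. This constant is optimal. If it preserves all polynomials of degree at most $p\le N$, the factor is at least $\frac14\big(N/(64(1+b)^2\log M)\big)^{p/2}-1$, and the same bound holds for every truncation of the MZ equation to finitely many memory terms. For fixed $b$ and $\binom{N+p}{p}^{16}\le M\le e^N$, an interpolation projection attains the order $(N/\log M)^{p/2}$ up to a factor exponential in $p$. The lower bounds rest on a Gaussian tail estimate for low-dimensional families of signed measures that are bounded only on half-spaces.
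\end{abstract}

\section{Introduction}

A deep neural network can be viewed as a discrete dynamical system, and its output as an observable that a linear operator carries from layer to layer. Venturi and Li \cite{VL} applied the Mori-Zwanzig (MZ) formalism \cite{Mori,Zwanzig,Darve} to this operator. Given a projection $\P$, for instance onto Legendre polynomials, they wrote the output as a streaming term, a noise term, and a sum of memory terms. They then proved that suitable additive noise makes the memory operator decay exponentially in $L^2$, uniformly in the weights. This suggests reducing a deep network by dropping its old memory terms.

The price is a large amount of noise. For wide networks with uniform noise, their condition requires amplitude $n+1/2$ in layer $n$ \cite[Lemma 5]{VL}. Their estimate uses no information on the nonconstant basis functions, and they note that such information could improve it. One may therefore hope that a well-chosen projection gives fading memory, for all weights, at a fixed noise level.

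In this paper we show that the opposite happens, and we determine the rate. We consider $\tanh$ networks of width $N$ with i.i.d.\ noise in $[-b,b]^N$. The projection has rank $M$ and preserves constants. It need not be orthogonal, and it may depend on the noise and on the output function, but not on the hidden weights. Let $\Lambda(\P)$ be the growth factor per layer of the oldest memory term, in the worst case over all weights. For fixed $b$ we obtain two results.
\begin{enumerate}
\item Among projections of rank $e^{o(N)}$ that preserve the linear output, the infimum of $\Lambda(\P)$ tends to $1+1/(1+b)$ as $N\to\infty$. Thus the condition that removes the noise term from the MZ equation already forces the memory to diverge for some weights.
\item Among projections of rank at most $M$ that preserve polynomials of degree at most $p$, the infimum of $1+\Lambda(\P)$ is $(N/\log M)^{p/2}$ up to a factor exponential in $p$, provided $1\le p\le N$ and $\binom{N+p}{p}^{16}\le M\le e^N$. The lower bound needs no restriction on $M$. The same estimates hold for the MZ equation truncated to any fixed number of terms.
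\end{enumerate}
The networks behind these bounds may have large weights. For the orthogonal projection onto affine functions we also give an explicit example with hidden weights of size $O(N^{-1/2})$. Its memory grows exponentially, up to depth of order $\sqrt N$, even under the noise schedule of \cite{VL}.

Earlier estimates of the MZ memory are mostly upper bounds. Zhu, Dominy and Venturi \cite{ZDV} bound its growth by semigroup methods. Zhu and Venturi \cite{ZV} prove exponential relaxation for hypoelliptic diffusions, with projections that are orthogonal in a space where the dynamics is contractive. Meyer and Brandner \cite{MB} reduce discrete equations whose memory is assumed to be weak and to decay geometrically. In approximate dynamic programming it is known that a projected Markov iteration can diverge when the projection expands the supremum norm or uses a mismatched inner product \cite{Gordon,TVR}. The same mechanism is at work here, but we must treat every projection while the dynamics is confined to $\tanh$ layers.

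The closest lower bounds that we know come from Banach space theory. Figiel, Johnson and Schechtman \cite{FJS} showed that an operator of bounded norm on $L^1$ that fixes a natural copy of $\ell_2^N$ has rank exponential in $N$. The scale $\sqrt{N/\log M}$ is also familiar from polytopes with few vertices \cite{CP}. Such results concern the full operator norm, and a single layer cannot produce an arbitrary bounded test function. Our main technical point is that half-spaces already detect the optimal order of the norm.

The plan of the paper is the following. Sections \ref{sec:model} and \ref{sec:MZ} describe the networks, the projections and the growth factors. Section \ref{sec:lower} contains the lower bounds, and section \ref{sec:upper} the projections that attain them. The explicit example is in section \ref{sec:example}, and section \ref{sec:summary} collects the conclusions. The appendix proves the tail estimate on which the lower bounds depend.

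\section{Neural networks with bounded additive noise}
\label{sec:model}

We consider networks with $L$ layers of $N\ge2$ neurons,
\begin{equation}
X_{n+1}=F_n(X_n)+\xi_n,\qquad F_n(x)=\tanh(W_nx+c_n),\qquad n=0,\dots,L-1,
\end{equation}
with input $X_0\in\Omega_0\subset\mathbb R^d$. The word ``weights'' refers to all the $W_n$ and $c_n$. Except in section \ref{sec:example}, the $\xi_n$ are independent copies of a random vector $\xi$ with values in $[-b,b]^N$, where $b\ge0$. The law of $\xi$ is otherwise arbitrary, so deterministic networks are included. We set
\[
R=1+b,\qquad \Sigma=[-1,1]^N,\qquad \Omega=[-R,R]^N .
\]
Each $F_n$ takes values in $\Sigma$, and $X_1,\dots,X_L$ take values in $\Omega$.

The output function is $q_0(x)=\alpha\cdot x$, normalized by $|\alpha|_1=1$. We fix a vertex $v\in\{-1,1\}^N$ with $\alpha\cdot v=1$. The noise average and the composition operators are
\begin{equation}
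\S f(a)=\E f(a+\xi)\quad(a\in\Sigma),\qquad \G_mf=(\S f)\circ F_{L-m}\quad(m=1,\dots,L).
\end{equation}
In \cite{VL} the operator $\G_m$ is denoted by $\G(m,m-1)$. The recursion $q_m=\G_mq_{m-1}$ ends with the network output $q_L(x)=\E[\alpha\cdot X_L\,|\,X_0=x]$. Note that $|q_L|\le R$ for all weights.

\section{The Mori-Zwanzig equation with a fixed projection}
\label{sec:MZ}

\subsection{Projection operators}

A projection of rank $M$ is an operator
\begin{equation}
\P f=\sum_{j=1}^M\eta_j\int_\Omega f\,d\mu_j,\qquad \int_\Omega\eta_i\,d\mu_j=\delta_{ij},
\end{equation}
where the $\eta_j$ are real Borel functions and the $\mu_j$ are finite signed measures on $\Omega$. We write $\Q=\mathcal I-\P$. We say that $\P$ \emph{resolves} $f$ if $\P f=f$. Only the consequence $\S\P f=\S f$ will be used, so equality almost everywhere suffices when $\xi$ has a density.

We call $\P$ \emph{admissible} if it resolves the constants and each $\S\eta_j$ is finite and continuous on $\Sigma$. The second condition holds for every bounded finite-rank projection on $C(\Omega)$. It also holds for every finite-rank orthogonal projection on $L^2(\Omega)$ when $\xi$ has a square-integrable density, as is assumed in \cite[Section 7.2]{VL}.

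\subsection{Growth factors}

Let $\Phi(n,m)=\Q\G_n\cdots\Q\G_{m+1}$, with $\Phi(n,n)=\mathcal I$. If $\P$ resolves $q_0$, the MZ equation of \cite[Section 5]{VL} has no noise term and reads
\begin{equation}
q_{n+1}=\G_{n+1}\sum_{m=0}^n\Phi(n,m)\P q_m .
\label{MZ}
\end{equation}
The oldest memory term in the expansion of $q_L$ is
\begin{equation}
e_L=\G_L\Phi(L-1,0)q_0 .
\label{eL}
\end{equation}
Keeping only the $k$ most recent terms of \eqref{MZ} gives the reduced model
\begin{equation}
q^{(k)}_0=q_0,\qquad q^{(k)}_{n+1}=\G_{n+1}\sum_{m=\max\{0,\,n-k+1\}}^n\Phi(n,m)\P q^{(k)}_m .
\label{closure}
\end{equation}
The case $k=1$ is the memoryless model. We define the worst-case growth factors
\begin{equation}
\Lambda(\P)=\limsup_{L\to\infty}\Big(\sup_{\rm weights}\|e_L\|_\infty\Big)^{1/L},\qquad
\Lambda_k(\P)=\limsup_{L\to\infty}\Big(\sup_{\rm weights}\|q_L^{(k)}\|_\infty\Big)^{1/L}.
\label{rates}
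\end{equation}
Exponential decay of the memory, uniformly in the weights, requires $\Lambda(\P)<1$. If $\Lambda_k(\P)>1$, the worst-case error of \eqref{closure} diverges, because $|q_L|\le R$.

\medskip\noindent
{\bf Remark:} Both $e_L$ and $q_L^{(k)}$ have the form $g\circ F_0$, where $g$ is continuous on $\Sigma$ and does not depend on $F_0$. The layer $F_0$ can be any constant in the interior of $\Sigma$, so the supremum over $F_0$ equals $\max_\Sigma|g|$. In particular, \eqref{rates} is unchanged if $\|\cdot\|_\infty$ is replaced by the $L^2$ norm for any input distribution.

\medskip\noindent
{\bf Remark:} It is essential that $\P$ is fixed before the weights. If the projection in each layer is orthogonal with respect to the actual law of that layer, Jensen's inequality gives $\|\Q\G_m\|\le1$ in the corresponding norms. Such projections depend on the network that is to be reduced. For the same reason we work on the fixed cube $\Omega$, as in \cite[Section 7.1]{VL}, and not on the weight-dependent range of $X_n$. The weight-independent bounds of \cite[Section 7.2]{VL} hold on the cubes with the same proofs.

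\section{Lower bounds on the growth of the memory}
\label{sec:lower}

\subsection{Reduction to half-spaces}

Let $\P$ be admissible. For $a\in\Sigma$, let $\rho_a$ be the law of $a+\xi$, and put $\nu_a=\sum_j\S\eta_j(a)\mu_j$. Then
\[
\S f(a)=\int f\,d\rho_a,\qquad \S\P f(a)=\int f\,d\nu_a .
\]
The signed measures $\nu_a$ have mass one and lie in a space of dimension at most $M$. For two vertices $a,a'\in\{-1,1\}^N$ and a half-space $H=\{x:w\cdot x>t\}$, where $w=0$ is allowed, define
\begin{equation}
\beta=(\nu_a-\nu_{a'})(H),\qquad \lambda=(\rho_a-\rho_{a'})(H)-\beta .
\label{mult}
\end{equation}
Let $\beta_*$ and $\lambda_*$ be the suprema of $|\beta|$ and $|\lambda|$ over all $(a,a',H)$. They are finite, and $|\beta+\lambda|\le1$ gives $|\beta_*-\lambda_*|\le1$. We write $\osc f=\sup f-\inf f$.

\begin{lemma}
\label{lem:chain}
Let $\P$ be admissible and resolve $q_0$, and let $k\ge1$.
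\begin{enumerate}
\item[(i)] We have $\Lambda(\P)\ge\lambda_*\ge\beta_*-1$ and $\Lambda_k(\P)\ge\beta_*-1$.
\item[(ii)] If $\osc_\Sigma\S\P f\le A\osc_\Omega f$ for all $f\in C(\Omega)$, then $\Lambda(\P)\le1+A$.
\item[(iii)] If $\P$ is bounded on $C(\Omega)$, then $\Lambda(\P)$ and $\Lambda_k(\P)$ are at most $1+2\|\P\|_{C(\Omega)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the words
\[
\G_L\A_{L-1}\G_{L-1}\cdots\A_1\G_1q_0,\qquad \A_m\in\{\P,\Q\}.
\]
The term $e_L$ is the word in which every $\A_m$ is $\Q$. By \eqref{closure}, $q_L^{(k)}$ is the sum of the words that do not contain $k$ consecutive letters $\Q$. Each word equals $g_{L-1}\circ F_0$, where
\begin{equation}
g_0=\S q_0,\qquad g_m=\S\A_m(g_{m-1}\circ F_{L-m})
\label{g}
\end{equation}
are continuous functions on $\Sigma$.

(i) Fix $(a,a',H)$. For $\gamma>0$ define a $\tanh$ layer $F^\gamma$ by
\begin{equation}
F_i^\gamma(x)=
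\begin{cases}
\tanh(\gamma a_i),& a_i=a_i',\\
\tanh\big(a_i[\gamma^2(w\cdot x-t)-\gamma]\big),& a_i=-a_i'.
\end{cases}
\label{layer}
\end{equation}
As $\gamma\to\infty$, it converges to $a$ at every point of $H$ and to $a'$ at every other point. Take $F_{L-m}=F^{\gamma_m}$ for $2\le m\le L-1$. For $m=1$ use the same construction with $(v,-v)$ in place of $(a,a')$.

Write $\Delta g=g(a)-g(a')$. The measures $\nu_a-\nu_{a'}$ and $\rho_a-\rho_{a'}$ have mass zero. Hence, for $m\ge2$, dominated convergence gives
\[
\lim_{\gamma_m\to\infty}\Delta g_m=
\begin{cases}\beta\,\Delta g_{m-1},&\A_m=\P,\\ \lambda\,\Delta g_{m-1},&\A_m=\Q.\end{cases}
\]
For $m=1$ the same holds with $g_0(v)-g_0(-v)=2$ in place of $\Delta g_0$. Let $\gamma_{L-1},\dots,\gamma_1$ tend to infinity in this order. For a word with $i$ letters $\P$ and $j$ letters $\Q$, the iterated limit of $\Delta g_{L-1}$ is $2\beta^i\lambda^j$. Since $\max_\Sigma|g|\ge|\Delta g|/2$, we obtain
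\[
\sup_{\rm weights}\|e_L\|_\infty\ge|\lambda|^{L-1},\qquad \sup_{\rm weights}\|q_L^{(k)}\|_\infty\ge|d_L|,
\]
where $d_L$ is the sum of $\beta^i\lambda^j$ over the words in $q_L^{(k)}$. The first inequality gives $\Lambda(\P)\ge\lambda_*$.

After a letter $\P$ is appended on the right, each word in $q_L^{(k)}$ splits uniquely into blocks $\Q^j\P$ with $0\le j<k$. Therefore
\[
1+\beta\sum_{L\ge1}d_Lz^L=\Big(1-\beta\sum_{j=0}^{k-1}\lambda^jz^{j+1}\Big)^{-1}.
\]
We may assume $|\beta|>1$, so that $|\lambda|\ge|\beta|-1>0$. The polynomial on the right has $k$ roots, and the product of their moduli is $|\beta|^{-1}|\lambda|^{1-k}$. The radius of convergence is thus at most $(|\beta|-1)^{-1}$. This gives $\Lambda_k(\P)\ge|\beta|-1$.

(ii) For the word $e_L$ we have $\osc g_m\le(1+A)\osc g_{m-1}$. Since $\Q1=0$, we also have $\|g_m\|_\infty\le C\osc g_{m-1}$, with $C=1+\max_{a\in\Sigma}\|\nu_a\|_{TV}$.

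(iii) The norms of all the words sum to at most $R(\|\P\|+\|\Q\|)^{L-1}$.
\end{proof}

\subsection{A Gaussian tail estimate}

For a fixed $x\in\Omega$ and a random sign vector $\eps$, the sum $\eps\cdot x$ has Gaussian tails on the scale $R\sqrt N$. The next lemma shows that, after smoothing, this remains true when $x$ is distributed according to a signed measure that depends on $\eps$. The loss is governed by the dimension of the family of measures. No bound on their total variation is assumed.

\begin{lemma}
\label{lem:tail}
Let $\tau_\eps$, $\eps\in\{-1,1\}^N$, be signed measures of mass zero on $\Omega$. Suppose that they span a space of dimension at most $M$, and that $|\tau_\eps(H)|\le K$ for all $\eps$ and all half-spaces $H$. Fix $u,h\in\mathbb R^N$ with $h\ne0$, and set
\[
w_\eps=u+(\eps_ih_i)_{i=1}^N,\qquad r=(1+1/N)R,\qquad \sigma=r|h|_2,\qquad \ell=\log(2MN^2).
\]
Let $\eps$ be uniform on $\{-1,1\}^N$, $U$ uniform on $[-R/N,R/N]^N$, and $Z$ standard normal, all independent. Then the function
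\[
T(t)=\E\,\tau_\eps\{x:\ w_\eps\cdot(x+U)+2\sigma Z>t\}
\]
satisfies
\begin{equation}
|T(t)|\le K\min\Big\{1,\ \exp\Big(\ell-\frac{(|t|-r|u|_1)_+^2}{12\sigma^2}\Big)\Big\},\qquad t\in\mathbb R.
\label{tail}
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app}. We use the lemma together with two elementary facts, valid for integers $p\ge1$. First, since the measures have mass zero, integration by parts gives
\begin{equation}
\E\int\big(w_\eps\cdot(x+U)+2\sigma Z\big)^p\,d\tau_\eps(x)=\int_{\mathbb R}pt^{p-1}T(t)\,dt .
\label{moment}
\end{equation}
Second, if $\zeta$ is a standard exponential variable, then
\begin{equation}
\int_0^\infty ps^{p-1}\min\{1,e^{\ell-s^2/(12\sigma^2)}\}\,ds
=\E\big(12\sigma^2(\ell+\zeta)\big)^{p/2}\le\big(12\sigma^2(\ell+p)\big)^{p/2}.
\label{integral}
\end{equation}
The last step uses Jensen's inequality and $\|\ell+\zeta\|_{L^p}\le\ell+(p!)^{1/p}\le\ell+p$. Below, $\xi$ is independent of $(\eps,U,Z)$.

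\subsection{Projections that resolve polynomials}

Let $\Pi_p$ be the space of polynomials on $\Omega$ of total degree at most $p$, where $1\le p\le N$. Its dimension satisfies
\begin{equation}
D=\binom{N+p}{p}\ge(1+N/p)^p\ge\max\{N+1,2^p\}.
\label{D}
\end{equation}
If $\P$ resolves $\Pi_p$, then the moments of $\eps\cdot x$ under $\nu_\eps$ are those of a variable of size $N$. Lemma \ref{lem:tail} confines this variable to the scale $R\sqrt{N\log M}$. The two facts are compatible only if $\beta_*$ is large.

\begin{theorem}
\label{thm:poly}
Let $1\le p\le N$, and let $\P$ be an admissible projection of rank $M$ that resolves $\Pi_p$. Then $\Lambda(\P)$ and $\Lambda_k(\P)$, for every $k\ge1$, are at least
\begin{equation}
\frac14\left(\frac1{8(1+b)}\sqrt{\frac N{\log M}}\right)^p-1 .
\label{lower}
\end{equation}
The same lower bound holds for $\lambda_*$.
\end{theorem}

\begin{proof}
The bound is negative unless $N\ge64\log M$. Since $M\ge D\ge N+1$, we may therefore assume $N\ge100$.

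Let $\eps'$ be obtained from $\eps$ by changing its last $\lfloor N/2\rfloor$ signs. Then $\eps\cdot\eps'$ is a constant $c\in\{0,1\}$. Apply Lemma \ref{lem:tail} with
\[
\tau_\eps=\nu_\eps-\nu_{\eps'},\qquad K=\beta_*,\qquad u=0,\qquad h=(1,\dots,1),
\]
so that $w_\eps=\eps$ and $\sigma^2=r^2N$.

For fixed $(\eps,U,Z)$, the integrand on the left of \eqref{moment} belongs to $\Pi_p$. We may thus replace $\nu$ by $\rho$ in that integral. The variable $Y=\eps\cdot(\xi+U)+2\sigma Z$ is symmetric, so its moments are nonnegative. The left side of \eqref{moment} is therefore
\[
\E\big[(N+Y)^p-(c+Y)^p\big]=\sum_{j=1}^p\binom pj(N^j-c^j)\,\E Y^{p-j}\ge N^p-1\ge\tfrac12N^p .
\]
By \eqref{tail} and \eqref{integral}, the right side of \eqref{moment} is at most $2\beta_*\big(12r^2N(\ell+p)\big)^{p/2}$.

From \eqref{D} we get $\ell\le\log2+3\log M$ and $p\le1.45\log M$. Hence $\ell+p\le5\log M$. Since $r\le1.01R$, this yields $12r^2(\ell+p)\le64R^2\log M$. We conclude that
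\[
\beta_*\ge\frac14\Big(\frac N{64R^2\log M}\Big)^{p/2},
\]
and Lemma \ref{lem:chain}(i) completes the proof.
\end{proof}

\noindent
{\bf Remark:} If $\P$ resolves the affine functions, then $\Lambda(\P)\le1$ is possible only when $1+b\ge\frac1{64}\sqrt{N/\log M}$.

\medskip\noindent
{\em An example:} Let $\P$ be the Legendre projection onto $\Pi_p$, as in \cite[Section 7.1]{VL}. Its rank is $D$. The tensor Legendre polynomials of degree at most $p$, normalized for the uniform probability on $\Omega$, have squares bounded by $3^p$. The inequalities of Cauchy-Schwarz and Bessel then give $\|\P\|_{C(\Omega)}\le(3^pD)^{1/2}$. By Theorem \ref{thm:poly} and Lemma \ref{lem:chain}(iii), for fixed $p$ and $b$ and uniformly in $k$,
\[
\Lambda(\P)=N^{p/2+o(1)},\qquad \Lambda_k(\P)=N^{p/2+o(1)}\qquad(N\to\infty).
\]
For wide networks, raising the degree makes the worst-case divergence faster.

\subsection{Projections that resolve only the output}

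We now assume only what is needed to write the MZ equation in the form \eqref{MZ}. The proof finds a half-space on which the true measures $\rho$ and the projected measures $\nu$ change in opposite directions. The two terms of $\lambda$ in \eqref{mult} then add up.

\begin{theorem}
\label{thm:one}
Let $\P$ be an admissible projection of rank $M$ that resolves $q_0$. Suppose that
\[
\theta=\Big(\frac{(1+b)^4\log(2MN^2)}N\Big)^{1/3}\le1 .
\]
Then
\begin{equation}
\Lambda(\P)\ge\lambda_*\ge1+\frac{1-130\,\theta}{1+b}.
\label{one}
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\lambda_*\le2$, and hence $\beta_*\le3$. Let $n=\lceil\theta N\rceil$, and let $J$ be the set of indices of the $n$ smallest $|\alpha_i|$. Define a vertex $a^\eps$ by $a^\eps_i=\eps_i$ for $i\in J$ and $a_i^\eps=v_i$ otherwise. We use Lemma \ref{lem:tail} with
\[
\tau_\eps=\nu_{a^\eps}-\nu_{-a^\eps},\qquad K=3,\qquad h=-\frac{3r}n\mathbf 1_J,\qquad \sigma=\frac{3r^2}{\sqrt n}.
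\]
Let $T$ be the function obtained with $u=\alpha$, and $T_0$ the one obtained with $u=0$.

Since $\P$ resolves $q_0$, equation \eqref{moment} with $p=1$ gives
\[
\int_{\mathbb R}(T-T_0)\,dt=\E\int\alpha\cdot x\,d\tau_\eps=2\,\E\,\alpha\cdot a^\eps=2\sum_{i\notin J}|\alpha_i|\ge2(1-n/N).
\]
Put $\delta=3\sigma\sqrt{12(\ell+1)}$. By \eqref{tail} and \eqref{integral}, both $\int_{\mathbb R}|T_0|$ and $\int_{|t|>r}|T|$ are at most $2\delta$. Therefore
\begin{equation}
\int_{-r}^rT(t)\,dt\ge2(1-n/N)-4\delta .
\label{Tlow}
\end{equation}

Next we bound $T$ from above on $[-r,r]$. By the definition of $\lambda_*$, every half-space satisfies $\tau_\eps(H)\le\lambda_*+\rho_{a^\eps}(H)-\rho_{-a^\eps}(H)$. Averaging gives
\[
T(t)\le\lambda_*+\Pr(V_+>t)-\Pr(V_->t),
\]
where
\[
V_\pm=\alpha\cdot(\pm a^\eps+\xi+U)\mp3r+Y,\qquad Y=\sum_i\eps_ih_i(\xi_i+U_i)+2\sigma Z .
\]
The first term of $V_\pm$ has modulus at most $r$. So, for $|t|\le r$, the event $V_+>t$ implies $Y>r$, and the event $V_-\le t$ implies $Y\le-r$. Since $\E Y^2\le5\sigma^2$, Chebyshev's inequality yields
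\begin{equation}
T(t)\le\lambda_*-1+\Pr(|Y|\ge r)\le\lambda_*-1+45r^2/n,\qquad |t|\le r .
\label{Tup}
\end{equation}
Together, \eqref{Tlow} and \eqref{Tup} give
\[
r(\lambda_*-1)\ge1-\frac nN-18r^2\sqrt{\frac{12(\ell+1)}n}-\frac{45r^3}n .
\]

It remains to estimate the last three terms. We have $M\ge2$, so $\theta\le1$ forces $N\ge5$. Thus $r\le1.2R$ and $\ell\ge4$. Moreover $1/N\le\theta$ and $n\ge\theta N=R^4\ell/\theta^2$. The three terms are therefore at most $2\theta$, $104\theta$ and $20\theta$, respectively. Multiplying by $R/r=N/(N+1)$ gives $R(\lambda_*-1)\ge1-127\theta$. Now \eqref{one} follows from Lemma \ref{lem:chain}(i).
\end{proof}

\noindent
{\bf Remark:} The divergence occurs even when every network forgets its input. For uniform noise with $b>1$, the measures $\rho_a$ share a common part of mass $(1-1/b)^N$. Hence $\osc\G_mf\le\big(1-(1-1/b)^N\big)\osc f$ for all weights.

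\subsection{Unstable eigenvalues of the orthogonal dynamics}

The proof of Lemma \ref{lem:chain} uses a different gain in each layer. When the noise has a density, the instability already appears in the spectrum of a single layer.

\begin{proposition}
\label{prop:eig}
Suppose that $\xi$ has a density and that $\P$ is admissible. For every $0<\lambda'<\lambda_*$ there is a $\tanh$ layer, with composition operator $\G$, such that $\Q\G$ has an eigenvalue of modulus greater than $\lambda'$.
\end{proposition}

\begin{proof}
Choose $(a,a',H)$ with $|\lambda|>\lambda'$, and let $F^\gamma$, $\gamma=1,2,\dots$, be the layers \eqref{layer}. On complex $C(\Sigma)$ define $\mathcal B_\gamma g=\S\Q(g\circ F^\gamma)$. The map $y\mapsto\rho_y-\nu_y$ is continuous on $\Sigma$ in total variation. Hence the set $\{\mathcal B_\gamma g:\|g\|_\infty\le1,\ \gamma\ge1\}$ is bounded and equicontinuous. In other words, the sequence $\mathcal B_\gamma$ is collectively compact. By dominated convergence and equicontinuity, it converges strongly to
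\[
\mathcal Bg=\big(g(a)-g(a')\big)\,\S\Q\mathbf 1_H ,
\]
which has the eigenvalue $\lambda$.

When a collectively compact sequence converges strongly, every nonzero eigenvalue of the limit is a limit of eigenvalues of the sequence \cite[Chapter 4]{Anselone}. So for large $\gamma$ we have $\mathcal B_\gamma g=zg$, with $g\ne0$ and $|z|>\lambda'$. The function $f=\Q(g\circ F^\gamma)$ satisfies $\S f=zg\ne0$ and $\Q\G f=zf$.
\end{proof}

Consequently, if $\xi$ has a density and \eqref{lower} or \eqref{one} exceeds one, there is a layer for which no choice of norm makes $\Q\G$ a contraction.

\section{Projections that attain the lower bounds}
\label{sec:upper}

Both lower bounds are attained by interpolation. For Theorem \ref{thm:one}, two nodes suffice.

\begin{proposition}
\label{prop:two}
There is an admissible projection of rank two that resolves $q_0$ and has $\Lambda(\P)\le1+1/(1+b)$. Hence, for fixed $b$ and $2\le M=e^{o(N)}$, the infimum of $\Lambda(\P)$ over admissible projections of rank at most $M$ that resolve $q_0$ tends to $1+1/(1+b)$ as $N\to\infty$.
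\end{proposition}

\begin{proof}
Take
\[
\P f(x)=\frac12\Big(1+\frac{\alpha\cdot x}R\Big)f(Rv)+\frac12\Big(1-\frac{\alpha\cdot x}R\Big)f(-Rv).
\]
Then $\osc_\Sigma\S\P f=|f(Rv)-f(-Rv)|/R$, and Lemma \ref{lem:chain}(ii) applies with $A=1/R$. The limit follows from Theorem \ref{thm:one}.
\end{proof}

For Theorem \ref{thm:poly} we use random nodes. The sampling and net argument is standard in the discretization of norms (see \cite{DPTT}). The dependence on $M$ comes from a Poisson kernel estimate.

\begin{theorem}
\label{thm:upper}
Let $1\le p\le N$ and $M\ge D^{16}$. There is a projection on $C(\Omega)$ of rank $M$ that resolves $\Pi_p$ and satisfies
\begin{equation}
\|\P\|_{C(\Omega)}\le3\Big(5\max\Big\{1,\sqrt{N/\log M}\Big\}\Big)^p .
\label{norm}
\end{equation}
Hence, for $D^{16}\le M\le e^N$,
\begin{equation}
\frac1{4\,(8(1+b))^p}\Big(\frac N{\log M}\Big)^{p/2}\le1+\inf_\P\Lambda(\P)\le8\cdot5^p\Big(\frac N{\log M}\Big)^{p/2},
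\label{sharp}
\end{equation}
where the infimum is over admissible projections of rank at most $M$ that resolve $\Pi_p$. The same holds with $\Lambda_k$ in place of $\Lambda$, for every $k\ge1$.
\end{theorem}

\begin{proof}
The estimate \eqref{sharp} follows from \eqref{norm}, Lemma \ref{lem:chain}(iii) and Theorem \ref{thm:poly}. To prove \eqref{norm}, rescale $\Omega$ to $[-1,1]^N$. Let $\varpi$ be the law of $(\cos\vartheta_1,\dots,\cos\vartheta_N)$ for independent uniform angles, and put
\[
s_0=\min\Big\{\frac12,\sqrt{\frac{\log M}{6N}}\Big\},\qquad \delta=(s_0/2)^p .
\]

We first show that every $f\in\Pi_p$ with $\|f\|_\infty=1$ satisfies
\begin{equation}
\varpi\{|f|\ge\delta\}\ge\delta^2M^{-1/2}.
\label{small}
\end{equation}
Expand $f(\cos\vartheta)=\sum_{|j|_1\le p}\hat f_j\prod_i\cos(j_i\vartheta_i)$, and fix $\vartheta$ where $|f|=1$. The polynomial $\phi(s)=\sum_j\hat f_js^{|j|_1}\prod_i\cos(j_i\vartheta_i)$ has degree at most $p$, and $|\phi(1)|=1$. The extremal growth property of Chebyshev polynomials gives
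\[
1\le\tfrac12(2/s_0)^p\max_{|s|\le s_0}|\phi(s)| .
\]
So $|\phi(s)|\ge2\delta$ for some $s\in[-s_0,s_0]$. Now $\phi(s)$ is the average of $f(\cos\,\cdot)$ against a product of Poisson kernels. This product is a probability density on the torus, and its squared $L^2$ norm is
\[
\Big(\frac{1+s^2}{1-s^2}\Big)^N\le e^{3Ns_0^2}\le M^{1/2}.
\]
The Cauchy-Schwarz inequality gives $2\delta\le\delta+M^{1/4}\varpi\{|f|\ge\delta\}^{1/2}$, which is \eqref{small}.

Next we choose the nodes. By \eqref{D} we have $\log M\ge6p$, so
\[
4/s_0^2\le4\max\{4,N/p\}\le(1+N/p)^4 .
\]
Thus $\delta^{-2}\le D^4$, and $2D\delta^{-3}\le D^8\le M^{1/2}$. The unit sphere of $(\Pi_p,\|\cdot\|_\infty)$ has a $\delta/2$-net with at most $(5/\delta)^D<e^{2D/\delta}$ elements. Draw $y_1,\dots,y_M$ independently from $\varpi$. By \eqref{small}, the probability that some element of the net has modulus below $\delta$ at every node is less than $\exp(2D/\delta-\delta^2M^{1/2})\le1$. Hence there are distinct nodes such that
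\begin{equation}
\|f\|_\infty\le(2/\delta)\max_j|f(y_j)|\qquad\text{for all }f\in\Pi_p .
\label{norming}
\end{equation}

Finally we construct the basis functions. Say that $c\in\mathbb R^M$ \emph{represents} $x$ if $\sum_jc_jf(y_j)=f(x)$ for all $f\in\Pi_p$. By \eqref{norming} and the Hahn-Banach theorem, each $z\in\Omega$ is represented by some $c^z$ with $|c^z|_1\le2/\delta$. For $z=y_j$ we take the $j$-th coordinate vector. The equations that define representation have full rank, so they also have a solution $\bar c(x)$ that is continuous in $x$.

The vector $c^z+\bar c(x)-\bar c(z)$ represents $x$, and its $\ell^1$ norm is less than $3/\delta$ for $x$ in a neighborhood of $z$. Shrink this neighborhood so that it contains no node different from $z$. Take a finite subcover of $\Omega$, and combine these local solutions with a partition of unity. We obtain a continuous map $\eta:\Omega\to\mathbb R^M$ such that $\eta(x)$ represents $x$, $|\eta(x)|_1\le3/\delta$, and $\eta_i(y_j)=\delta_{ij}$. Then $\P f=\sum_j\eta_jf(y_j)$ is a projection that resolves $\Pi_p$, and its norm is at most $3/\delta$. This proves \eqref{norm}.
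\end{proof}

\section{Growing memory under contractive uniform noise}
\label{sec:example}

In this section the noise may depend on the layer, with $\xi_n\in[-b_n,b_n]^N$. For $n\ge1$, the state $X_n$ lies in $\Omega_n=[-R_n,R_n]^N$, where $R_n=1+b_{n-1}$. On each $\Omega_n$ we use the $L^2$-orthogonal projection onto affine functions, and we define $e_L$ by \eqref{eL} with these projections. Let $\mathbf 1=(1,\dots,1)$, $\alpha=\mathbf 1/N$, $\Omega_0=[-1/2,1/2]$, and
\begin{equation}
F_0(x)=\tanh(4x)\mathbf 1,\qquad F_n(x)=\tanh(y_n(x))\mathbf 1,\qquad y_n(x)=\frac1{R_n}\sqrt{\frac3N}\sum_{i=1}^Nx_i .
\label{net}
\end{equation}
All biases vanish, and for $n\ge1$ the entries of $W_n$ are at most $\sqrt{3/N}$.

\begin{proposition}
\label{prop:example}
If $\omega_n=\sqrt{3N}/R_n\ge20$ for $1\le n\le L-1$, then the network \eqref{net} satisfies
\[
\|e_L\|_{L^2(\Omega_0)}\ge\frac13\prod_{n=1}^{L-1}\frac{\omega_n}4 .
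\]
\end{proposition}

\begin{proof}
Let $g_m$ be the functions \eqref{g} for the word $e_L$. We show by induction that
\[
g_m(t\mathbf 1)=\text{const}+A_mt+\varrho_m(t),\qquad |\varrho_m(t)|\le|A_m|/4\qquad(|t|\le1),
\]
with $A_0=1$ and $|A_m|\ge\omega_{L-m}|A_{m-1}|/4$. For $m=0$ take $\varrho_0=0$.

For the inductive step, write $y=y_{L-m}$ and $\omega=\omega_{L-m}$, and let $\langle\cdot\rangle$ be the mean over $\Omega_{L-m}$. We have $\langle y\rangle=0$, $\langle y^2\rangle=1$ and $\langle y^4\rangle\le3$. The inequality $y\coth y\le1+y^2/3$, together with Jensen's inequality for the weight $y^2$, gives
\[
\langle y\tanh y\rangle\ge\Big\langle\frac{y^2}{1+y^2/3}\Big\rangle\ge\frac1{1+\langle y^4\rangle/3}\ge\frac12 .
\]
Since $\Q1=0$, we have $g_m=\S f-\S\P f$ with $f=A_{m-1}\tanh y+\varrho_{m-1}(\tanh y)$. By permutation symmetry, $\P f=\langle f\rangle+\langle yf\rangle y$. So we can take
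\[
A_m=-\omega\langle yf\rangle,\qquad \varrho_m(t)=\S f(t\mathbf 1).
\]
Then $|A_m|\ge\omega(\frac12-\frac14)|A_{m-1}|\ge5|A_{m-1}|$, and $|\varrho_m|\le\frac54|A_{m-1}|\le|A_m|/4$. This completes the induction.

For $x\in[1/4,1/2]$ we have $\tanh(4x)\ge3/4$, and therefore $|e_L(x)-e_L(-x)|\ge|A_{L-1}|$. It follows that $\|e_L\|_{L^2(\Omega_0)}^2\ge A_{L-1}^2/8$.
\end{proof}

\noindent
{\em An example:} Fix $0<\kappa<1$. Let $\xi_n$ be uniform on $[-b_n,b_n]^N$, with
\[
b_0=\tfrac12\kappa^{-1/N},\qquad b_n=(1+b_{n-1})\kappa^{-1/N}.
\]
This is the schedule of \cite[Proposition 20]{VL}. The composition operator from $L^2(\Omega_{n+1})$ to $L^2(\Omega_n)$ has squared Hilbert-Schmidt norm $\operatorname{vol}(\Omega_n)/(2b_n)^N=\kappa$. So the fading memory estimate $\|\Phi(m,0)\|^2\le\kappa^m$ of \cite[Theorem 6]{VL} holds for all weights.

Suppose now that $2\le L\le\sqrt N/25$ and $\kappa^{-L/N}\le2$. By induction, $R_n\le(n+\frac12)\kappa^{-n/N}\le2L$ for $n<L$, so $\omega_n\ge20$. Proposition \ref{prop:example} gives
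\[
\|e_L\|_{L^2(\Omega_0)}\ge5^{L-1}/3,\qquad\text{while}\qquad\|q_L\|_{L^2(\Omega_0)}\le1 .
\]
The two estimates on the memory are consistent, because $\|q_0\|_{L^2(\Omega_L)}$ contains the volume factor $(2R_L)^{N/2}$. Thus a small operator norm between these spaces does not by itself justify dropping a memory term.

\section{Summary}
\label{sec:summary}

We studied the worst-case growth of the MZ memory for wide $\tanh$ networks with bounded noise, when the projection preserves constants and is fixed before the weights. At fixed noise amplitude $b$ and subexponential rank, the best possible growth factor is $1+1/(1+b)+o(1)$ if the projection resolves the linear output. If it resolves all polynomials of degree at most $p$, the best factor has order $(N/\log M)^{p/2}$ in the sense and range of \eqref{sharp}, and every finite-memory truncation obeys the same bounds. At fixed bounded noise, a fading memory theorem for wide networks that resolves the output must therefore restrict the weights, adapt the projection to them, or use exponential rank.

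Two questions remain open. The lower bounds apply to projections that are orthogonal for Lebesgue measure, but the projections of section \ref{sec:upper} are not of that type, and we do not know whether orthogonality makes the optimal rates larger. We also do not know whether Theorems \ref{thm:poly} and \ref{thm:one} persist under a fixed bound on the weights, as the growth in Proposition \ref{prop:example} does.

\appendix

\section{Proof of the tail estimate}
\label{app}

We use Bernstein's inequality \cite[Chapter 11]{Boas} in the following form. If $\phi(s)=\int e^{isx}d\mu(x)$, where $\mu$ is a complex measure on $[-r,r]$, and $|\phi|\le B$ on $\mathbb R$, then $|\phi^{(j)}|\le r^jB$ on $\mathbb R$ for every $j$. Taylor expansion about $\operatorname{Re}z$ then gives
\begin{equation}
|\phi(z)|\le Be^{r|\operatorname{Im}z|},\qquad z\in\mathbb C.
\label{type}
\end{equation}
In several variables, averaging over signs turns the linear exponent in \eqref{type} into a quadratic one. The one-variable step below is a variant of the classical inequalities in \cite[Chapter 11]{Boas}.

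\begin{lemma}
\label{lem:signs}
Let $f(w)=\int e^{iw\cdot x}d\mu(x)$, where $\mu$ is a complex measure on $[-r,r]^N$, and suppose that $|f|\le B$ on $\mathbb R^N$. Then, for all $z\in\mathbb C^N$,
\[
\E|f(\eps_1z_1,\dots,\eps_Nz_N)|^2\le B^2\prod_{i=1}^N\cosh(2r|z_i|)\le B^2e^{2r^2|z|_2^2}.
\]
\end{lemma}

\begin{proof}
Put $B_j^2=B^2\prod_{i\le j}\cosh(2r|z_i|)$. We prove by induction on $j$ that
\[
\E|f(\eps_1z_1,\dots,\eps_jz_j,w_{j+1},\dots,w_N)|^2\le B_j^2\qquad\text{for all real }w_{j+1},\dots,w_N .
\]
The case $j=0$ is the hypothesis. Assume the claim for $j$, and fix real $w_{j+2},\dots,w_N$. Regard
\[
\phi(s)=f(\eps_1z_1,\dots,\eps_jz_j,s,w_{j+2},\dots,w_N)
\]
as an entire function with values in $L^2(\{-1,1\}^j)$. Its norm is at most $B_j$ on $\mathbb R$. Bernstein's inequality, applied to its inner products with unit vectors, gives $\|\phi^{(m)}(0)\|\le r^mB_j$. Hence the even and odd parts of $\phi$ have norms at most $B_j\cosh(r|s|)$ and $B_j\sinh(r|s|)$. By the parallelogram law,
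\[
\tfrac12\big(\|\phi(s)\|^2+\|\phi(-s)\|^2\big)\le B_j^2\big(\cosh^2(r|s|)+\sinh^2(r|s|)\big)=B_j^2\cosh(2r|s|).
\]
Setting $s=z_{j+1}$ proves the claim for $j+1$. The last inequality of the lemma follows from $\cosh t\le e^{t^2/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
The bound $|T|\le K$ holds because $T(t)$ is an average of measures of half-spaces. To prove the other bound, define
\[
f_\eps(w)=\E_U\int e^{iw\cdot(x+U)}d\tau_\eps(x),
\]
which is the Fourier transform of a measure on $[-r,r]^N$. For real $w\ne0$, the fact that $\tau_\eps$ has mass zero gives
\[
\Big|\int e^{iw\cdot x}d\tau_\eps\Big|=\Big|\int_{-R|w|_1}^{R|w|_1}ie^{it}\,\tau_\eps\{w\cdot x>t\}\,dt\Big|\le2KRN|w|_\infty .
\]
Also $|\E e^{iw\cdot U}|\le N/(R|w|_\infty)$. Since $f_\eps(0)=0$, we get $|f_\eps|\le2KN^2$ on $\mathbb R^N$.

Fix $z\in\mathbb C$. The function $w\mapsto f_\eps(w+zu)$ is again the Fourier transform of a complex measure on $[-r,r]^N$. By \eqref{type}, applied to $s\mapsto f_\eps(w+su)$, it is bounded on $\mathbb R^N$ by $2KN^2e^{r|u|_1|\operatorname{Im}z|}$.

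We now use the dimension, through Auerbach's maximal volume argument. Among the $\tau_\eps$, choose a basis $\tau_{\eps^1},\tau_{\eps^2},\dots$ of their span whose determinant, in some fixed coordinates, has maximal modulus. By Cramer's rule, every $\tau_\eps$ is a combination of these at most $M$ measures, with coefficients in $[-1,1]$. The basis does not depend on the random vector $\eps$. We can therefore apply Lemma \ref{lem:signs} to each function $f_{\eps^j}(\cdot+zu)$ at the point $zh$, and obtain
\[
|\E f_\eps(zw_\eps)|\le\sum_j\E|f_{\eps^j}(zw_\eps)|\le K\exp\big(\ell+r|u|_1|\operatorname{Im}z|+\sigma^2|z|^2\big).
\]

The function $T$ is smooth and tends to zero at $\pm\infty$. The Fourier transform of $-T'$ is the entire function $\psi(z)=e^{-2\sigma^2z^2}\,\E f_\eps(zw_\eps)$. By the last estimate, for real $s$ and $y$,
\[
|\psi(s+iy)|\le K\exp\big(\ell+r|u|_1|y|+3\sigma^2y^2-\sigma^2s^2\big).
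\]
We may thus move the inversion integral $-T'(t)=\frac1{2\pi}\int\psi(z)e^{-izt}dz$ to any line $\operatorname{Im}z=y$. Suppose that $t_0=|t|-r|u|_1\ge0$, and choose $y=-\operatorname{sign}(t)\,t_0/(6\sigma^2)$. Then
\[
|T'(t)|\le\frac{Ke^\ell}{2\sqrt\pi\,\sigma}\,e^{-t_0^2/(12\sigma^2)}.
\]
Integrate from $t$ to $+\infty$ if $t\ge0$, and from $-\infty$ to $t$ otherwise. Since
\[
\int_{t_0}^\infty e^{-s^2/(12\sigma^2)}ds\le\sqrt{3\pi}\,\sigma\,e^{-t_0^2/(12\sigma^2)},
\]
we obtain $|T(t)|\le Ke^{\ell-t_0^2/(12\sigma^2)}$. For $|t|<r|u|_1$, the estimate \eqref{tail} reduces to $|T|\le K$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Anselone} P.~M. Anselone. \emph{Collectively Compact Operator Approximation Theory and Applications to Integral Equations}. Prentice-Hall, 1971.

\bibitem{Boas} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem{CP} B.~Carl and A.~Pajor. Gelfand numbers of operators with values in a Hilbert space. \emph{Invent. Math.}, 94:479--504, 1988.

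\bibitem{DPTT} F.~Dai, A.~Prymak, V.~N. Temlyakov, and S.~Yu. Tikhonov. Integral norm discretization and related problems. \emph{Russian Math. Surveys}, 74:579--630, 2019.

\bibitem{Darve} E.~Darve, J.~Solomon, and A.~Kia. Computing generalized Langevin equations and generalized Fokker-Planck equations. \emph{Proc. Natl. Acad. Sci. USA}, 106:10884--10889, 2009.

\bibitem{FJS} T.~Figiel, W.~B. Johnson, and G.~Schechtman. Factorizations of natural embeddings of $\ell_p^n$ into $L_r$. I, \emph{Studia Math.}, 89:79--103, 1988; II, \emph{Pacific J. Math.}, 150:261--277, 1991.

\bibitem{Gordon} G.~J. Gordon. Stable function approximation in dynamic programming. In \emph{Proc. 12th International Conference on Machine Learning}, 1995.

\bibitem{MB} H.~Meyer and K.~Brandner. Weak-memory dynamics in discrete time. arXiv:2510.26325, 2025.

\bibitem{Mori} H.~Mori. Transport, collective motion, and Brownian motion. \emph{Prog. Theor. Phys.}, 33:423--455, 1965.

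\bibitem{TVR} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control}, 42:674--690, 1997.

\bibitem{VL} D.~Venturi and X.~Li. The Mori-Zwanzig formulation of deep learning. arXiv:2209.05544, 2022.

\bibitem{ZDV} Y.~Zhu, J.~M. Dominy, and D.~Venturi. On the estimation of the Mori-Zwanzig memory integral. \emph{J. Math. Phys.}, 59:103501, 2018.

\bibitem{ZV} Y.~Zhu and D.~Venturi. Hypoellipticity and the Mori-Zwanzig formulation of stochastic differential equations. arXiv:2001.04565, 2020.

\bibitem{Zwanzig} R.~Zwanzig. Memory effects in irreversible thermodynamics. \emph{Phys. Rev.}, 124:983--992, 1961.

\end{thebibliography}

\end{document}
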